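\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\FL}{\mathcal{F}_{\mathcal{L}_1,\epsilon}}
\newcommand{\Fg}{\mathcal{F}_{g,K,\epsilon}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hmu}{\widehat{\mu}}

\title{Quantification Under Prior Probability Shift:\\
a Coin-Tossing Proof of the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantification is the task of estimating how frequent a label is in an
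unlabeled population, with the help of a labeled sample from another
population. Vaz, Izbicki and Stern showed that, under prior probability shift,
the minimax risk with $n_L$ labeled and $n_U$ unlabeled instances is at least
of order $\max(n_L^{-1},n_U^{-1})$, and that their ratio estimator attains
this order. We give a short proof of this result, with explicit constants at
all sample sizes. Both terms of the lower bound come from one fact, the risk of
estimating the bias of a coin. The upper bound comes from one triangle
inequality. We also determine exactly for which values of the separation
parameter the lower bound holds. It fails in a single boundary case, which the
original statement does not exclude, and we prove it in every other case.
\end{abstract}

\section{Introduction}

A classifier is often used only to count. A health agency that screens a
population with an imperfect test, for instance, may want the proportion of
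infected people rather than their identities. This task is known as
quantification \citep{Forman2008}. It is usually studied under prior
probability shift: the labeled and the unlabeled populations may differ in the
frequency of each label, but not in the distribution of the features given the
label.

The ratio estimator of \citet{Vaz2019} covers several methods for this task,
among them the adjusted count \citep{Gart1966,Forman2008} and its version for
soft classifiers \citep{Bella2010}. The main result of \citet{Vaz2019} is that
this estimator is approximately minimax. Its risk is at most of order
$\max(n_L^{-1},n_U^{-1})$, and no estimator has a worst-case risk of smaller
order. The hardest part of their proof is the term $n_L^{-1}$ of the lower
bound. It uses a prior on two parameters that changes with $n_L$, a sufficiency
argument, and the almost sure asymptotics of a posterior probability. Their
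upper bound expands a ratio by Taylor's theorem on a good event, and controls
the complement of that event by Chebyshev's inequality.

Error bounds for related estimators are given by \citet{Iyer2014},
\citet{Lipton2018}, \citet{Azizzadenesheli2019} and \citet{Dussap2023}. These
allow more than two labels, but they concern bounded statistics and hold with
high probability, whereas the result above bounds the mean squared error using
only second moments. Regarding optimality, \citet{Tasche2021} studies the
Cram\'er--Rao bound when the class-conditional distributions are known,
\citet{Chow2022} studies asymptotic semiparametric efficiency, and
\citet{Maity2022} find minimax rates for classification. We know of no other
published proof of the lower bound of \citet{Vaz2019}.

Here, we prove that bound by contaminating both class-conditional distributions
with the same mixture, whose weight is the bias $t$ of a coin. If the
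prevalence is a suitable multiple of $t$, then $t$ cancels from the
distribution of the unlabeled data. Estimating the prevalence is then at least
as hard as estimating a multiple of $t$ from $n_L$ tosses. The argument takes
no limits, and the construction does not depend on the sample sizes. It also
dispenses with the testing inequality, the divergence bound and the tuned
perturbation that Le Cam's two-point method would require
\citep[Chapter~2]{Tsybakov2009}.

Section~\ref{sec:quantification} sets up the problem.
Subsection~\ref{sec:lower} states the lower bound, and
Subsection~\ref{sec:ratio} states the upper bound and concludes that the ratio
estimator is approximately minimax. Section~\ref{sec:boundary} treats the
largest possible value of the separation parameter, which the original proof
does not reach. The proofs are collected in the appendix and are
self-contained.

\section{Quantification under prior probability shift}
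\label{sec:quantification}

We keep the notation of \citet{Vaz2019}. Instance $i\in\{1,\ldots,n\}$ has
features $\X_i\in\R^d$, a label $Y_i\in\{0,1\}$, and an indicator
$S_i\in\{0,1\}$ that the label is observed. There are $n_L\geq1$ labeled and
$n_U\geq1$ unlabeled instances, and $n_j$ of the labeled ones have label $j$.
An estimator is a measurable function of the features, the indicators
$S_1^n=(S_1,\ldots,S_n)$ and the observed labels. The quantity of interest is
$\theta:=\P(Y=1|S=0)$. The training prevalences $p_{j|L}:=\P(Y=j|S=1)$ are
fixed numbers in $(0,1)$.

\begin{assumption}
\label{ass:iid}
The triples $(S_i,\X_i,Y_i)$ are independent, and the distribution of
$(\X_i,Y_i)$ given $S_i=s$ does not depend on $i$.
\end{assumption}

\begin{assumption}[Prior probability shift]
\label{ass:shift}
For $j\in\{0,1\}$, the distribution of $\X$ given $Y=j$ and $S=s$ does not
depend on $s$.
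\end{assumption}

Let $f_j$ be the distribution of $\X$ given $Y=j$ and $S=1$. Under
Assumption~\ref{ass:shift}, an unlabeled instance has distribution
$(1-\theta)f_0+\theta f_1$. We write $\|f_1-f_0\|_1$ for the $\mathcal L_1$
distance between densities with respect to a common dominating measure. All
statements and proofs below are valid both when every distribution on $\R^d$ is
allowed and when only those with Lebesgue densities are.

\subsection{Lower bound on the risk}
\label{sec:lower}

The prevalence can be learned only if $f_0$ and $f_1$ differ.
\citet{Vaz2019} measure the difference in two ways.

\begin{definition}
\label{def:classes}
Let $\epsilon,K>0$ and let $g:\R^d\to\R$ be measurable. Write
$\mu_j:=\E_{f_j}[g(\X)]$ and
\begin{align*}
\FL&:=\{(f_0,f_1):\|f_1-f_0\|_1\geq\epsilon\},\\
\Fg&:=\{(f_0,f_1):|\mu_1-\mu_0|\geq\epsilon
\text{ and }\E_{f_j}[g(\X)^2]\leq K\text{ for }j=0,1\}.
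\end{align*}
The \emph{separation} of a pair is $\|f_1-f_0\|_1$ in the first class and
$|\mu_1-\mu_0|$ in the second. A class \emph{has slack} if at least one of its
pairs has separation strictly greater than $\epsilon$.
\end{definition}

\begin{definition}
Under Assumptions~\ref{ass:iid} and~\ref{ass:shift}, the minimax risk of a
nonempty class $\sF$ is
\[
M(\sF):=\inf_{\htheta}\ \sup_{(f_0,f_1)\in\sF,\ \theta\in[0,1]}
\E\big[(\htheta-\theta)^2\,\big|\,S_1^n\big].
\]
\end{definition}

A nonempty class has slack unless $\epsilon$ is exactly the largest attainable
separation. The proof of \citet{Vaz2019} uses slack implicitly, since its prior
is concentrated on pairs with separation greater than $\epsilon$.
Section~\ref{sec:boundary} settles the classes without slack.

\begin{theorem}
\label{thm:lower}
Let $\sF$ be $\FL$ or $\Fg$, and suppose that it has slack. Choose $r\in(0,1]$
such that some pair in $\sF$ has separation at least $(1+r)\epsilon$. Then
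\[
M(\sF)\ \geq\ \max\left(\frac{r^2}{6(n_L+2)},\frac{1}{6(n_U+2)}\right)
\ \geq\ \frac{r^2}{18}\max(n_L^{-1},n_U^{-1}).
\]
\end{theorem}

Our argument for the term in $n_U$ is essentially that of \citet{Vaz2019}. We
also take from them the idea of confounding $\theta$ with the class-conditional
distributions. In their construction the unlabeled data depend on the product
of $\theta$ and a parameter of $f_1$. The new step is to move $f_0$ and $f_1$
together, as in eq.~\eqref{eq:family}. This makes the confounding additive, and
the term in $n_L$ then follows from the same lemma as the term in $n_U$.

\subsection{The ratio estimator and its risk}
\label{sec:ratio}

\begin{definition}[Ratio estimator]
Let $\hmu_U$ be the average of $g(\X_i)$ over the unlabeled instances, and let
$\hmu_j$ be its average over the labeled instances with label $j$. The ratio
estimator is
\[
\htheta_R:=\max\left(0,\min\left(1,
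\frac{\hmu_U-\hmu_0}{\hmu_1-\hmu_0}\right)\right).
\]
If $n_0n_1=0$ or $\hmu_1=\hmu_0$, then $\htheta_R$ may be given any value in
$[0,1]$.
\end{definition}

This estimator sees the features only through $g$, so a weaker form of
Assumption~\ref{ass:shift} suffices.

\begin{assumption}[Weak prior shift]
\label{ass:weak}
For $j\in\{0,1\}$, the distribution of $g(\X)$ given $Y=j$ and $S=s$ does not
depend on $s$.
\end{assumption}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:iid} and~\ref{ass:weak}, for every
$(f_0,f_1)\in\Fg$ and $\theta\in[0,1]$,
\[
\E\big[(\htheta_R-\theta)^2\,\big|\,S_1^n\big]\ \leq\
\frac{2K}{\epsilon^2}
\left(\frac1{n_U}+\frac{4}{p_{0|L}\,p_{1|L}\,(n_L+1)}\right).
\]
\end{theorem}

The proof never needs the random denominator to stay away from zero. It bounds
the error, multiplied by the true denominator, by the residual of the
estimating equation plus the error in the denominator. This is a familiar
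perturbation argument for linear equations with noisy coefficients. Versions
for penalized estimators appear in \citet{Pires2012} and, under prior shift, in
\citet{Azizzadenesheli2019}. Here trimming takes the place of the penalty.

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the main result of
\citet[Sections 2.1 and 2.2]{Vaz2019}.

\begin{corollary}
\label{cor:minimax}
Let Assumptions~\ref{ass:iid} and~\ref{ass:weak} hold. If $\Fg$ has slack, then
$\htheta_R$ is approximately minimax over $\Fg$: its worst-case risk and the
minimax risk are both of order $\max(n_L^{-1},n_U^{-1})$. This is true whether
or not Assumption~\ref{ass:shift} is also imposed. Moreover, with or without
slack, for each $(f_0,f_1)\in\Fg$ the estimator $\htheta_R$ converges to
$\theta$ in $\mathcal L_2$ and in probability when $n_L,n_U\to\infty$ in
probability.
\end{corollary}

\section{Extension to classes without slack}
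\label{sec:boundary}

The results of Section~\ref{sec:quantification} do not rely on this section,
which decides whether the lower bound survives at the largest value of
$\epsilon$. The answer differs between the two classes.

\subsection{Separation in $\mathcal L_1$}

The class $\FL$ has slack for $\epsilon<2$ and is empty for $\epsilon>2$. At
$\epsilon=2$ the lower bound remains true, and in fact much more holds.

\begin{proposition}
\label{prop:L1}
For every $\epsilon\in(0,2]$ and all sample sizes, $M(\FL)=1/4$.
\end{proposition}

Thus no estimator has a smaller worst-case risk over $\FL$ than the constant
$1/2$. The proof is the standard birthday argument from distribution testing.
The same obstruction is known for classification on large alphabets
\citep{Kelly2013}.

\subsection{Separation of the means}

For $\Fg$, slack cannot be dropped. For example, let $g$ be the indicator of a
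half-space and let $K=\epsilon=1$. Then either $g(\X)=Y$ almost surely or
$g(\X)=1-Y$ almost surely. One labeled instance reveals which, so
$M(\Fg)\leq1/(4n_U)$ even when $n_L=1$. The bound fails for every other such
class as well.

\begin{proposition}
\label{prop:noslack}
Suppose that $\Fg$ is nonempty and has no slack. If
$m:=\lfloor n_L/3\rfloor\geq1$, then
\[
M(\Fg)\leq\frac{K}{\epsilon^2n_U}+\frac{48K^2}{\epsilon^4m^2}.
\]
\end{proposition}

When $n_U=n_L^2$, the right side is of order $n_L^{-2}$. Hence, for a nonempty
$\Fg$, a lower bound of order $\max(n_L^{-1},n_U^{-1})$ holds if and only if
the class has slack.

\section{Final remarks}

The minimax rate for quantification follows from the Bayes risk for a coin and
a triangle inequality. Theorem~\ref{thm:lower} and Proposition~\ref{prop:L1}
establish the lower bound of \citet{Vaz2019} for every nonempty class in
Definition~\ref{def:classes}, except those for which
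Proposition~\ref{prop:noslack} shows it to be false. We have not tried to
optimize the constants.

The proof of Theorem~\ref{thm:lower} uses only mixtures of one given pair of
distributions. It therefore still applies if $f_0$ and $f_1$ are restricted to
a convex set, such as a H\"older ball of densities, provided that the
restricted class has slack.

\appendix
\section{Proofs}

Throughout, probabilities and expectations are conditional on $S_1^n$ unless
stated otherwise. The first lemma is a textbook computation
\citep[Chapter~4]{Lehmann1998}. We apply it by simulating one experiment from
another, in the manner of \citet{Blackwell1953}.

\begin{lemma}
\label{lem:coin}
Let $T$ be a function of $m$ independent tosses of a coin with bias $t$ and of
independent auxiliary randomness whose distribution does not depend on $t$.
Then
\[
\sup_{t\in[0,1]}\E_t[(T-t)^2]\geq\frac1{6(m+2)}.
\]
\end{lemma}

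\begin{proof}
Give $t$ the uniform prior. After $H$ heads the posterior is
$\mathrm{Beta}(H+1,m-H+1)$, and its mean $(H+1)/(m+2)$ minimizes the average
risk. Adding the variance and the squared bias of this mean,
\[
\int_0^1\E_t[(T-t)^2]\,dt\ \geq\
\int_0^1\frac{mt(1-t)+(1-2t)^2}{(m+2)^2}\,dt=\frac1{6(m+2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an estimator $\htheta$ and a pair $(h_0,h_1)\in\sF$ with separation at
least $(1+r)\epsilon$. For $t\in[0,1]$ let $h_t:=(1-t)h_0+th_1$, and let $B$
denote a toss of a coin with bias $t$.

First take $(f_0,f_1)=(h_0,h_1)$ and $\theta=t$. The distribution of the
labeled sample does not depend on $t$. Each unlabeled instance can be simulated
from one toss, by drawing from $h_B$. Lemma~\ref{lem:coin} with $T=\htheta$
gives a worst-case risk of at least $1/(6(n_U+2))$.

Next take
\begin{equation}
\label{eq:family}
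f_j=\frac{h_j+r\,h_{1-t}}{1+r}\quad(j=0,1),\qquad\theta=rt.
\end{equation}
This pair is in $\sF$, because $f_1-f_0=(h_1-h_0)/(1+r)$ and mixing preserves a
bound on second moments. Now the distribution of the unlabeled sample does not
depend on $t$, since
\[
(1-\theta)f_0+\theta f_1=\frac{h_{rt}+r\,h_{1-t}}{1+r}=\frac{h_0+r\,h_1}{1+r}.
\]
Each labeled instance can be simulated from one toss, by drawing
$Y\sim\mathrm{Bernoulli}(p_{1|L})$ and then $\X$ from $(h_Y+r\,h_{1-B})/(1+r)$.
Lemma~\ref{lem:coin} with $T=\htheta/r$ gives a worst-case risk of at least
$r^2/(6(n_L+2))$. The last inequality of the theorem holds because $r\leq1$ and
$m+2\leq3m$ for $m\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition also on the observed labels, $\mathbf Y_L$, and suppose first that
$n_0,n_1\geq1$. Put $N=\hmu_U-\hmu_0$, $D=\hmu_1-\hmu_0$, $\Delta=\mu_1-\mu_0$
and $e=|\htheta_R-\theta|$. Trimming to $[0,1]$ ensures that $e\leq1$ and
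$|D|e\leq|N-\theta D|$, the latter trivially if $D=0$. Therefore,
\begin{equation}
\label{eq:triangle}
\epsilon e\ \leq\ |D|e+|D-\Delta|e\ \leq\ |N-\theta D|+|D-\Delta|.
\end{equation}
The averages $\hmu_0,\hmu_1,\hmu_U$ are independent. By
Assumption~\ref{ass:weak}, their means are $\mu_0$, $\mu_1$ and
$(1-\theta)\mu_0+\theta\mu_1$, and their variances are at most $K/n_0$, $K/n_1$
and $K/n_U$. So $N-\theta D=\hmu_U-(1-\theta)\hmu_0-\theta\hmu_1$ and
$D-\Delta$ both have mean zero, and squaring eq.~\eqref{eq:triangle} gives
\[
\epsilon^2\,\E[e^2|\mathbf Y_L]
\leq2K\left(\frac1{n_U}+\frac2{n_0}+\frac2{n_1}\right)
\leq2K\left(\frac1{n_U}+\frac4{n_0+1}+\frac4{n_1+1}\right).
\]
The final bound also holds when $n_0n_1=0$, because $e\leq1$ and
$\epsilon^2\leq\Delta^2\leq4K$. It remains to average over
$n_j\sim\mathrm{Binomial}(n_L,p_{j|L})$, using
\[
\E\left[\frac1{n_j+1}\right]=\int_0^1(1-p_{j|L}+p_{j|L}u)^{n_L}\,du
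\leq\frac1{p_{j|L}(n_L+1)}
\]
and $p_{0|L}^{-1}+p_{1|L}^{-1}=(p_{0|L}\,p_{1|L})^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Assumption~\ref{ass:shift} implies Assumption~\ref{ass:weak}. Thus
Theorem~\ref{thm:lower} concerns the smaller model and Theorem~\ref{thm:upper}
the larger one, so both bounds hold in both models. If $n_L,n_U\to\infty$ in
probability, then the conditional risk tends to $0$ in probability by
Theorem~\ref{thm:upper}. It is at most $1$, so the unconditional risk also
tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:L1}]
The constant estimator $1/2$ has risk at most $1/4$. For the converse, fix
$k>n^2$ and $2k$ disjoint unit cubes in $\R^d$. Choose $k$ of them uniformly at
random, let $f_1$ be uniform on their union, and let $f_0$ be uniform on the
union of the others. Then $\|f_1-f_0\|_1=2$.

Condition on all $n$ labels, but not on the choice of cubes. With probability
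at least $1-n^2/k$, the $n$ feature vectors fall in distinct cubes. Given this
event, symmetry under permutations of the cubes shows that the sequence of
cubes visited is uniform among sequences without repetition. The positions
within the cubes are independent and uniform. So, given this event, the
features have a joint distribution $Q$ that depends neither on the labels nor
on $\theta$.

Let $\widetilde\E$ denote expectation when the features are drawn from $Q$ and,
independently, the observed labels are i.i.d.\ $\mathrm{Bernoulli}(p_{1|L})$.
The risk of any $\htheta$, averaged over the choice of cubes and over
$\theta\in\{0,1\}$, is at least
\[
\left(1-\frac{n^2}k\right)
\widetilde\E\left[\frac{\htheta^{\,2}+(1-\htheta)^2}2\right]
\geq\frac14\left(1-\frac{n^2}k\right).
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noslack}]
Fix one pair in $\Fg$ and write its two means as $c\pm\epsilon/2$. Every
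distribution $f$ with $\E_f[g(\X)^2]\leq K$ satisfies
$|\E_f[g(\X)]-c|\leq\epsilon/2$, since otherwise $f$ and one member of the
fixed pair would have separation greater than $\epsilon$. Hence every pair in
$\Fg$ has $\mu_j=c+s\epsilon(j-1/2)$ for some sign $s\in\{-1,1\}$, and
\[
\theta=\frac12+\frac{s\,(\E[\hmu_U]-c)}{\epsilon}.
\]
The number $c$ depends only on the class, so the labeled sample is needed only
to find $s$.

For this we use the median-of-means device \citep{Nemirovsky1983}. For a
labeled instance, $W_i:=(2Y_i-1)(g(\X_i)-c)$ has mean $s\epsilon/2$ and
variance at most $K$ given either value of $Y_i$, and hence also
unconditionally. By Chebyshev's inequality, the average of $m$ of the $W_i$
fails to have sign $s$ with probability at most $q:=4K/(\epsilon^2m)$. Form
three such averages from disjoint blocks. Let $\widehat s=1$ if at least two of
them are positive, and $\widehat s=-1$ otherwise. Then
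$\P(\widehat s\neq s)\leq3q^2$.

Estimate $\theta$ by $1/2+\widehat s\,(\hmu_U-c)/\epsilon$, trimmed to $[0,1]$.
The squared error is at most $(\hmu_U-\E[\hmu_U])^2/\epsilon^2$ when
$\widehat s=s$, and at most $1$ otherwise. The risk is therefore at most
$K/(\epsilon^2n_U)+3q^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Azizzadenesheli et~al.(2019)]{Azizzadenesheli2019}
K.~Azizzadenesheli, A.~Liu, F.~Yang, and A.~Anandkumar.
Regularized learning for domain adaptation under label shifts.
In \emph{International Conference on Learning Representations}, 2019.
arXiv:1903.09734.

\bibitem[Bella et~al.(2010)]{Bella2010}
A.~Bella, C.~Ferri, J.~Hern\'andez-Orallo, and M.~J. Ram\'irez-Quintana.
Quantification via probability estimators.
In \emph{IEEE International Conference on Data Mining}, pages 737--742, 2010.

\bibitem[Blackwell(1953)]{Blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments.
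\emph{Annals of Mathematical Statistics}, 24:265--272, 1953.

\bibitem[Chow(2022)]{Chow2022}
B.~Chow. \emph{A Semiparametric Efficient Approach to Label Shift Estimation
and Quantification}. PhD thesis, Yale University, 2022. arXiv:2211.04274.

\bibitem[Dussap et~al.(2023)]{Dussap2023}
B.~Dussap, G.~Blanchard, and B.-E. Ch\'erief-Abdellatif.
Label shift quantification with robustness guarantees via distribution feature
matching. In \emph{ECML PKDD}, 2023. arXiv:2306.04376.

\bibitem[Forman(2008)]{Forman2008}
G.~Forman. Quantifying counts and costs via classification.
\emph{Data Mining and Knowledge Discovery}, 17:164--206, 2008.

\bibitem[Gart and Buck(1966)]{Gart1966}
J.~J. Gart and A.~A. Buck. Comparison of a screening test and a reference test
in epidemiologic studies, II. \emph{American Journal of Epidemiology},
83:593--602, 1966.

\bibitem[Iyer et~al.(2014)]{Iyer2014}
A.~Iyer, S.~Nath, and S.~Sarawagi. Maximum mean discrepancy for class ratio
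estimation: convergence bounds and kernel selection.
In \emph{International Conference on Machine Learning}, 2014.

\bibitem[Kelly et~al.(2013)]{Kelly2013}
B.~G. Kelly, A.~B. Wagner, T.~Tularak, and P.~Viswanath.
Classification of homogeneous data with large alphabets.
\emph{IEEE Transactions on Information Theory}, 59:782--795, 2013.

\bibitem[Lehmann and Casella(1998)]{Lehmann1998}
E.~L. Lehmann and G.~Casella. \emph{Theory of Point Estimation}.
Springer, second edition, 1998.

\bibitem[Lipton et~al.(2018)]{Lipton2018}
Z.~C. Lipton, Y.-X. Wang, and A.~Smola.
Detecting and correcting for label shift with black box predictors.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Maity et~al.(2022)]{Maity2022}
S.~Maity, Y.~Sun, and M.~Banerjee. Minimax optimal approaches to the label
shift problem in non-parametric settings.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2003.10443.

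\bibitem[Nemirovsky and Yudin(1983)]{Nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Pires and Szepesv\'ari(2012)]{Pires2012}
B.~\'A. Pires and C.~Szepesv\'ari. Statistical linear estimation with penalized
estimators: an application to reinforcement learning.
In \emph{International Conference on Machine Learning}, 2012.

\bibitem[Tasche(2021)]{Tasche2021}
D.~Tasche. Minimising quantifier variance under prior probability shift.
arXiv:2107.08209, 2021.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Vaz et~al.(2019)]{Vaz2019}
A.~F. Vaz, R.~Izbicki, and R.~B. Stern. Quantification under prior probability
shift: the ratio estimator and its extensions.
\emph{Journal of Machine Learning Research}, 20(79):1--33, 2019.
arXiv:1807.03929.

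\end{thebibliography}

\end{document}
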